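# Recycling facets with a single crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini showed how to turn any facet of a 0/1-polytope into a facet of the acyclic subgraph polytope. We determine how close to planar the new inequality can be if it must retain the coefficients of the old one. Every finite list of positive integers occurs among the coefficients of a reduced inequality that defines a facet of both the linear ordering and the acyclic subgraph polytope, and whose support can be drawn with one crossing. The support has bounded degree and bounded treewidth, and its size is linear in the binary length of the list. Planar supports are known to allow only coefficients 0 and 1, and we prove that linear size is optimal in the worst case for supports of bounded treewidth. The new facets come from dissections of a square into squares.

## 1. Introduction

One way to show that a family of polytopes has complicated facets is to find the facets of all other 0/1-polytopes encoded among them. Fiorini [8] did this for the acyclic subgraph polytope, or equivalently for the dicycle covering polytope $P^n_{\mathrm{DC}}$. His recycling procedure accepts any facet-defining inequality of a full-dimensional 0/1-polytope. It may use exponentially many nodes and alter the coefficients, and its output need not define a facet of the linear ordering polytope $P^n_{\mathrm{LO}}$. He leaves open in what precise sense the input survives. For $P^n_{\mathrm{LO}}$, he separately constructs facets with coefficients $1,\dots,k$ on $\Theta(k^2)$ nodes.

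Suppose we insist that the coefficients survive unchanged. How simple can the digraph supporting the output be? It cannot be planar. By the theorem of Lucchesi and Younger [12], planar digraphs support only trivial and dicycle inequalities. Barahona, Fonlupt and Mahjoub [3] extended this to digraphs without a $K_{3,3}$ minor.

The classical facets just beyond planarity are the 3-fence and Möbius ladder inequalities [10], whose coefficients are still 0 and 1. Larger coefficients occur in the reinforced fences [11, 15] and their generalizations by weighted graphs [6, 8]. In the reinforced fences and in Fiorini's example, however, the genus and treewidth of the support grow with the coefficients. Maksimenko [13] proved that Boolean quadric polytopes are faces of linear ordering polytopes. Their facets can therefore be lifted to $P^n_{\mathrm{LO}}$, but lifting gives no control of the support.

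We show that one crossing already removes every restriction on the coefficients. As in [8], an integral inequality is *reduced* if its coefficients and right-hand side have greatest common divisor 1.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Let $c_1,\dots,c_d$ be positive integers and let $\ell=\sum_i\lceil\log_2(c_i+1)\rceil$. In time polynomial in $\ell$ one can construct a reduced inequality defining a facet of both $P^n_{\mathrm{LO}}$ and $P^n_{\mathrm{DC}}$, with $n\le\gamma\ell$, such that*

- *(i) there are $d$ distinct arcs with coefficients exactly $c_1,\dots,c_d$;*
- *(ii) the support can be drawn in the plane with one crossing;*
- *(iii) the support has maximum degree and treewidth at most $\gamma$.*

To recycle a facet of a full-dimensional 0/1-polytope in $\mathbb R^d$, switch coordinates to make its coefficients nonnegative, and apply Theorem 1 to the nonzero numbers among the coefficients and the right-hand side. By Hadamard's bound, $O(d^2\log d)$ nodes suffice. What is preserved is this list of numbers; we claim no affine relation between the two polytopes.

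The next theorem limits any further improvement. Part (i) follows directly from [3, 12]. Facets of $P^n_{\mathrm{LO}}$ are written in the standard form recalled in Section 2.1.

**Theorem 2.** *Consider reduced inequalities defining non-trivial facets of dicycle covering or linear ordering polytopes, and let $n$ denote the number of nodes of the support.*

- *(i) If the support is planar, or has no $K_{3,3}$ minor, then all nonzero coefficients equal 1.*
- *(ii) For every $t$ there is a constant $\kappa$ such that the following holds for supports of treewidth at most $t$. All coefficients are at most $2^{\kappa n}$. Moreover, for all positive integers $d,b$ with $2^b\ge d^2$, some set of $d$ integers in $[1,2^b]$ can occur among the coefficients only if $n\ge db/\kappa$.*
- *(iii) If the support can be drawn with one crossing, then all coefficients are at most $2^{O(n\log n)}$, whatever the treewidth.*

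In particular, for every fixed $t\ge\gamma$, the largest coefficient on supports with at most $n$ nodes and treewidth at most $t$ is $2^{\Theta(n)}$, and this order is attained with one crossing.

Our procedure has three phases.

**Phase 1.** For each $c_i$, dissect a square into $O(1+\log c_i)$ squares, two of which touch along a segment of length $c_i$.

**Phase 2.** Place these dissections inside one large square.

**Phase 3.** Read off an inequality whose coefficients are the side lengths and contact lengths.

The main work is to prove that Phase 3 yields a facet (Proposition 10). Section 2 introduces the dissections and their digraphs, Section 3 describes the procedure, and Section 4 proves Theorem 2.

## 2. Preliminaries

### 2.1. The polytopes

A *dicycle cover* of a digraph $D$ is a set of arcs meeting every dicycle. The convex hull of the characteristic vectors of these sets is $P_{\mathrm{DC}}(D)$, written $P^n_{\mathrm{DC}}$ when $D$ is complete on $n$ nodes. The map $x\mapsto\mathbf 1-x$ takes it to the acyclic subgraph polytope. A facet is *trivial* if it is defined by a bound on one variable. The polytope $P_{\mathrm{DC}}(D)$ is full-dimensional, and its non-trivial facets have the form $cx\ge\tau$ with $c\ge0$ and $\tau>0$ (see [8, Proposition 1]).

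Given a linear order $\prec$ of the nodes, an arc $uv$ is *backward* if $v\prec u$. The polytope $P^n_{\mathrm{LO}}$ is the convex hull of the characteristic vectors of the sets of backward arcs in the complete digraph. Its affine hull is given by the equations $x_{uv}+x_{vu}=1$. Each of its facets can therefore be written, uniquely up to scaling, as $cx\ge\tau$ with $c\ge0$ and $c_{uv}c_{vu}=0$ for all $u,v$. We always use this form.

The *support* of an inequality is the digraph formed by the arcs with nonzero coefficient. Degrees, minors, crossings and treewidth refer to its underlying graph.

**Proposition 3** (Balas and Fischetti [2]; see [8, Proposition 7]). *An inequality of the above form that defines a non-trivial facet of $P^n_{\mathrm{LO}}$ also defines a facet of $P^n_{\mathrm{DC}}$.*

### 2.2. Nested grids

Start with a square $\Omega=[0,\Delta]^2$. Repeatedly choose an uncut square and cut it into a $k\times k$ grid of equal squares, its *children*, where $k\ge2$ may vary from step to step. After finitely many steps we obtain a *nested grid*. All squares that occur, including $\Omega$, are *cells*, and the uncut ones are *tiles*. The side length of a tile $T$ is $s(T)$.

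The *antidiagonal* of a square joins its upper left and lower right corners. It splits a tile $T$ into a lower left triangle $T^-$ and an upper right triangle $T^+$.

We define a digraph $D$ with arc weights $w$. Its *inner nodes* are the triangles $T^-$ and $T^+$, called *minus* and *plus* nodes. It also has four *terminals* $W,E,S,N$, one for each side of $\Omega$. There are four kinds of arcs.

- Each tile $T$ gives a *diagonal* arc $T^-T^+$ of weight $s(T)$.
- If the right side of $T$ and the left side of $U$ share a segment of positive length, there is an *eastward* arc $T^+U^-$ whose weight is this length. There is also an eastward arc $WT^-$ for each tile on the left side of $\Omega$, and $T^+E$ for each tile on its right side, of weight $s(T)$.
- *Northward* arcs $T^+U^-$, $ST^-$ and $T^+N$ are defined in the same way from top and bottom sides.
- The *frame* arcs $EW$, $WN$, $NS$, $SE$ form a dicycle, and each has weight $\Delta$.

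The *nested grid inequality* is
$$\sum_{a\in A(D)}w_ax_a\ \ge\ 2\Delta. \tag{1}$$

The *cost* of a linear order is the total weight of its backward arcs, and the order is *tight* if its cost is $2\Delta$.

**Example.** An uncut unit square gives the 3-fence inequality. A $2\times2$ grid of unit squares gives an inequality on twelve nodes, with sixteen coefficients 1, four coefficients 2 and right-hand side 4. If two neighboring cells of side 6 are cut into a $2\times2$ and a $3\times3$ grid, the arcs between them have weights $2,1,1,2$.

The weights of the diagonal and eastward arcs form a $W$–$E$ flow of value $\Delta$. Those of the diagonal and northward arcs form an $S$–$N$ flow of value $\Delta$. Reading a dissection as two flows goes back to Brooks, Smith, Stone and Tutte [5]; see Felsner [7] for the associated contact graphs.

**Lemma 4.** *Inequality (1) is valid for the linear ordering polytope, and $D$ can be drawn with one crossing.*

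*Proof.* Every order has a backward frame arc. If it has two, its cost is at least $2\Delta$. Otherwise $E\prec W$ or $N\prec S$. Then every path of one of the two flows contains a backward arc, and these arcs contribute a further $\Delta$.

Each arc outside the frame joins two neighboring triangles, or a triangle and a side of $\Omega$ that it borders. These arcs can be drawn without crossings in a disc having $W,N,E,S$ on its boundary in this order. Draw $WN$ and $SE$ along the boundary, and $EW$ and $NS$ outside the disc with one crossing. □

We use two symmetries of the class of nested grids.

- The *reflection* $(x,y)\mapsto(y,x)$ exchanges $W$ with $S$, $E$ with $N$, and eastward with northward arcs.
- The *half-turn* about the center of $\Omega$ exchanges $W$ with $E$, $S$ with $N$, and plus with minus nodes. It reverses all arcs, and we let it reverse linear orders too.

Both take the tight orders of a nested grid to those of its image.

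By induction, the antidiagonal of any cell $C$ is a union of antidiagonals of tiles. It thus splits the nodes in $C$ into a lower left set $C^-$ and an upper right set $C^+$. The only arcs between these sets are diagonal arcs from $C^-$ to $C^+$. Arcs across the left or bottom side of $C$ enter $C^-$, and arcs across its right or top side leave $C^+$.

**Lemma 5.** *The inner nodes induce an acyclic subdigraph of $D$. A dipath of this subdigraph with both ends in a cell $K$ stays in $K$.*

*Proof.* The sum of the coordinates of the center of a tile strictly increases along eastward and northward arcs. This gives acyclicity. Now undo all cuts inside $K$, so that $K$ becomes a tile. A dipath leaving $K$ and returning to it would give a dipath from $K^+$ to $K^-$ in the coarser nested grid, and hence a dicycle. □

### 2.3. Closed sets

Let $R$ be obtained from the subdigraph of $D$ on the inner nodes by reversing the eastward arcs. Define $R^*$ likewise by reversing the northward arcs. The *height* of $T^-$ is the ordinate of the bottom of $T$, and the height of $T^+$ is the ordinate of its top.

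**Lemma 6.**

- *(i) Height is constant along northward arcs and strictly increases along all other arcs of $R$. In particular, it increases along every arc leaving a minus node, and $R$ is acyclic.*
- *(ii) Let $u,v$ be nodes in children of a cell $K$, with the column of $u$ strictly to the left of the column of $v$. Then $R$ has no dipath from $u$ to $v$.*

*Proof.* (i) Only a reversed eastward arc $U^-T^+$ needs checking. The vertical ranges of $T$ and $U$ overlap in positive length, so the bottom of $U$ is lower than the top of $T$. Acyclicity follows because plus and minus nodes alternate on every dipath.

(ii) Let $[y_0,y_1]$ be the vertical range of $K$, and suppose such a dipath exists. All its nodes have height in $[y_0,y_1]$. By (i), its internal minus nodes have height less than $y_1$, and its internal plus nodes have height greater than $y_0$. So every tile it visits meets the open strip $y_0<y<y_1$.

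Take a vertical grid line of $K$ separating $u$ from $v$. Inside the strip this line avoids the interiors of all tiles, so each visited tile lies on one side of it. The dipath must then use an arc from a tile on the left of the line to a tile on its right. But arcs of $D$ between such tiles are eastward, and they are reversed in $R$. □

A set $L$ of inner nodes is *closed* if no arc of $R$ leaves it. Let $D_L$ be the subdigraph of $D$ induced by $L\cup\{W,N\}$. It is acyclic, with $W$ a source and $N$ a sink. The remaining nodes also induce an acyclic digraph, with $S$ a source and $E$ a sink.

**Lemma 7.** *Let $L$ be closed. List the nodes of $D_L$ in any topological order, and then the remaining nodes in any topological order. The resulting order is tight. Its backward arcs are $EW$ and the diagonal and northward arcs entering $L\cup\{W,N\}$. No diagonal or northward arc leaves this set.*

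*Proof.* The backward arcs are the arcs entering $L\cup\{W,N\}$, and the only frame arc among them is $EW$. Since $L$ is closed, no eastward arc enters this set and no diagonal or northward arc leaves it. The $S$–$N$ flow shows that the entering diagonal and northward arcs have total weight $\Delta$. □

For an inner node $v$, let $L(v)$ be the closed set of nodes reachable from $v$ in $R$, including $v$ itself.

**Lemma 8.**

- *(i) A plus node $v$ is a source of $D_{L(v)}$.*
- *(ii) Let $C,C'$ be children of the same cell, with $C$ the left neighbor of $C'$, and let $v$ be a minus node in $C'$. Then every dipath of $D_{L(v)}$ ending at $v$ lies in $C\cup C'$.*

*Proof.* (i) The only arc of $D$ entering $v=T^+$ comes from $T^-$, which has smaller height and so is not in $L(v)$.

(ii) Let $y_0$ be the ordinate of the bottom of $C\cup C'$. By Lemma 6(i), every plus node of $L(v)$ has height greater than $y_0$. Hence no northward arc across the bottom of $C\cup C'$ has its tail in $D_{L(v)}$.

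The only arcs of $R$ entering $C^-$ are such northward arcs, so $L(v)\cap C^-=\emptyset$. Every arc of $D$ entering $C^+\cup C'$ comes from $C^-$ or crosses the bottom of $C'$. Therefore no arc of $D_{L(v)}$ enters $C^+\cup C'$. □

## 3. The procedure

### Phase 1: Producing one coefficient

We cut by halves on one side of a line and by thirds on the other, so that the two sets of cutting points become offset by the desired amount. Cuts are made only near one point, as in graded quadtree meshes [4].

**Lemma 9.** *Let $c$ and $a$ be positive integers with $c\le2^a$. A square of side $6^{a+1}$ has a nested grid with $O(a)$ tiles, all of integer side, such that*

- *(i) some eastward arc between two tiles has weight $c$;*
- *(ii) all tiles along the boundary have side $6^a$;*
- *(iii) the sides of touching tiles differ by a factor of at most 21;*
- *(iv) the inner nodes induce a graph whose pathwidth is bounded by an absolute constant.*

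*Proof.* Place the square at $[-3\cdot6^a,3\cdot6^a]\times[0,6^{a+1}]$. By the Chinese remainder theorem there is an integer $y$ with
$$2\cdot6^a\le y<3\cdot6^a,\qquad 2^a\mid y,\qquad 3^a\mid y+c.$$
Let $p=(0,y+c/2)$. Let $e$ be the least integer with $3^e\ge2^a$, so that $e\le a$ and $3^e<3\cdot2^a$. All distances below are in the maximum norm.

First cut the square into a $6\times6$ grid. To the left of the line $x=0$, successive generations of cells will have sides
$$6^a,\ 6^a/2,\ \dots,\ 6^a/2^a=3^a,\ 3^{a-1},\ \dots,\ 3^e.$$
To the right they will have sides
$$6^a,\ 6^a/3,\ \dots,\ 6^a/3^a=2^a.$$
Cut a cell of side $s$ exactly when $s$ is not last in its sequence and the cell is at distance less than $s$ from $p$. At most nine cells are cut for each term of each sequence, so there are $O(a)$ tiles. The point $p$ is at distance at least $2\cdot6^a$ from the boundary, which gives (ii).

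Cells of side $s\le 6^a$ have their corners in $s\mathbb Z^2$, and cells containing $p$ are cut until their sequence ends. Hence
$$[-3^e,0]\times[y+c-3^e,\,y+c]\qquad\text{and}\qquad[0,2^a]\times[y,\,y+2^a]$$
are tiles. They share exactly the segment $\{0\}\times[y,y+c]$, which proves (i).

Put $\rho(q)=2^a+\|q-p\|$. We claim that for every tile $T$ and every point $q\in T$,
$$s(T)/3\ \le\ \rho(q)\ \le\ 7s(T). \tag{2}$$
If $s(T)$ is last in its sequence, then $s(T)<3\cdot2^a$. Otherwise $\|q-p\|\ge s(T)$, because $T$ was not cut. This gives the lower bound. For the upper bound, note that $2^a\le s(T)$ and $\|q-p\|\le6s(T)$. The latter is clear if $s(T)=6^a$. Otherwise it holds because the parent of $T$ has side at most $3s(T)$ and was cut.

Applying (2) at a common point of two tiles gives (iii).

For $r\ge2^a$, let $\mathcal B_r$ be the set of tiles containing a point $q$ with $\rho(q)=r$. By (2), these tiles have side at least $r/7$ and lie within distance $4r$ of $p$. Comparing areas gives $|\mathcal B_r|\le56^2$. Each tile belongs to $\mathcal B_r$ for an interval of values of $r$, and any two touching tiles belong to a common $\mathcal B_r$. Replacing each tile by its two nodes gives a path decomposition of bounded width. □

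### Phase 2: Assembling the square

Add $c_0=1$ to the given list, and let $a_i$ be the least positive integer with $2^{a_i}\ge c_i$.

We first build a rooted tree with leaves $0,\dots,d$, where leaf $i$ has *level* $a_i+1$. Process the levels from the bottom up. At each level, group the vertices in pairs, with at most one singleton, and give each group a parent on the next level. Stop when all leaves lie below a single vertex, and let $H$ be its level. Then
$$H\le\max_i(a_i+1)+\lceil\log_2(d+1)\rceil.$$
Exactly $d$ vertices have two children, and at most one vertex per level has a single child. So the tree has $O(\ell)$ vertices.

Each vertex of level $h$ now receives a cell of side $6^h$, starting with $\Omega=[0,6^H]^2$ at the root. Cut the cell of a non-leaf vertex into a $6\times6$ grid. Assign position $(2,2)$ to its first child and position $(5,5)$ to its second child, if any. The other positions remain tiles. In the cell of leaf $i$, use the nested grid of Lemma 9 for $c_i$.

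The resulting nested grid has $O(\ell)$ tiles with integer corners, and it can be computed in polynomial time. Its digraph has distinct arcs of weights $c_0,\dots,c_d$. Since $c_0=1$, Inequality (1) is reduced.

Tiles joined by an arc have sides differing by a factor of at most 21, and each terminal has degree 8. So the maximum degree is bounded.

To bound the treewidth, observe that the nodes in the cell of any tree vertex have exactly four neighbors outside that cell. For the root these are the terminals. For any other vertex they belong to four tiles in the grid of its parent. Give each non-leaf vertex a bag consisting of these four neighbors and the nodes of the tiles in its own $6\times6$ grid. For each leaf, add the four neighbors to all bags of the path decomposition from Lemma 9. Joining these bags and paths along the tree gives a tree decomposition of bounded width.

### Phase 3: From nested grids to facets

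We output Inequality (1). In view of Lemma 4 and Phase 2, the following proposition completes the proof of Theorem 1.

**Proposition 10.** *For every nested grid with $m$ tiles, Inequality (1) defines a facet of $P^{2m+4}_{\mathrm{LO}}$ and of $P^{2m+4}_{\mathrm{DC}}$.*

*Proof.* By Proposition 3 it suffices to treat the linear ordering polytope. The inequality is valid, and tight orders exist by Lemma 7. Let $z_{uv}=-z_{vu}$ be real numbers such that
$$z(\prec)=\sum_{u\prec v}z_{uv}$$
is constant over all tight orders. We must show that $z$ is a multiple of $(w_{uv}-w_{vu})$, where $w$ is zero outside $A(D)$.

We begin with two criteria for an entry of $z$ to vanish.

**(Z1)** *If $R$ has no dipath between the inner nodes $u$ and $v$ in either direction, then $z_{uv}=0$. The same holds for $R^*$.*

Let $L_0=(L(u)\cup L(v))\setminus\{u,v\}$. The four sets $L_0$, $L_0+u$, $L_0+v$ and $L_0+u+v$ are closed. Fix a topological order of the inner nodes of $D$. For a closed set $L$ with complement $\bar L$ among the inner nodes, let $\prec_L$ be the order
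$$W,\ L,\ N,\ S,\ \bar L,\ E,$$
with $L$ and $\bar L$ sorted in the fixed order. It is tight by Lemma 7. Hence
$$0=z(\prec_{L_0})-z(\prec_{L_0+u})-z(\prec_{L_0+v})+z(\prec_{L_0+u+v})=\pm2z_{uv},$$
because the contribution of every other pair cancels. The statement for $R^*$ follows by reflection.

**(Z2)** *If $L$ is closed and $D_L$ has no dipath between its nodes $u$ and $v$ in either direction, then $z_{uv}=0$.*

Indeed, $D_L$ has a topological order in which $u$ and $v$ are consecutive, and exchanging them gives another one. Lemma 7 extends these to two tight orders that differ only in this pair.

**Step 1: $z_{uv}=0$ for nonadjacent inner nodes $u,v$.**

Let $T$ and $U$ be their respective tiles, which are distinct. Let $K$ be the smallest cell containing both, and let $A\supseteq T$ and $B\supseteq U$ be children of $K$. After reflecting and exchanging names if necessary, the column of $A$ is strictly to the left of the column of $B$. Writing $\operatorname{left}$ and $\operatorname{right}$ for the abscissas of the vertical sides of a cell, we have
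$$\operatorname{right}(T)\le\operatorname{right}(A)\le\operatorname{left}(B)\le\operatorname{left}(U). \tag{3}$$

*Case 1. Either $v$ is a plus node or $\operatorname{left}(U)>\operatorname{right}(A)$.*

By Lemma 6(ii), $R$ has no dipath from $u$ to $v$. By (Z1) we may thus assume that $u\in L(v)$.

A dipath from $v$ to $u$ in $D_{L(v)}$ would avoid the source $W$ and the sink $N$, and so would stay in $K$ by Lemma 5. This is impossible, since no arc of $D$ inside $K$ leads to a column further left. By (Z2), it remains to exclude a dipath from $u$ to $v$ in $D_{L(v)}$.

If $v$ is a plus node, Lemma 8(i) does this. Otherwise, let $C'$ be the largest cell containing $U$ with $\operatorname{left}(C')=\operatorname{left}(U)$. Then $C'\subseteq B$, and by maximality $C'$ has a left neighbor $C$ in the grid of its parent. If $C'\ne B$, then $C\subseteq B$. If $C'=B$, then $C\neq A$, because $\operatorname{right}(C)=\operatorname{left}(U)>\operatorname{right}(A)$. In both cases $u$ lies outside $C\cup C'$, and Lemma 8(ii) applies.

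*Case 2. Either $u$ is a minus node or $\operatorname{right}(T)<\operatorname{left}(B)$.*

The half-turn takes this to Case 1, with the roles of $u$ and $v$ exchanged.

*Case 3. Neither of the above holds.*

Then $u=T^+$, $v=U^-$, and equality holds throughout (3). By the reflected form of Lemma 6(i), a dipath between $u$ and $v$ in $R^*$ could use only eastward arcs. Each of these goes from a plus node to a minus node, so the dipath would be a single arc. As $u$ and $v$ are nonadjacent, (Z1) applies.

**Step 2: $z_{uv}=0$ for all other nonadjacent pairs.**

Consider a terminal and an inner node $v$ not adjacent to it. By symmetry we may assume that the terminal is $W$, which is a source of $D_{L(v)}$. If $v$ is a plus node, it is a source too. If $v=U^-$, then $U$ is not on the left side of $\Omega$. The largest cell containing $U$ with the same left abscissa therefore has a left neighbor, and Lemma 8(ii) excludes a dipath from $W$ to $v$. In both cases (Z2) gives $z_{Wv}=0$.

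The nonadjacent pairs of terminals are $\{W,S\}$ and $\{E,N\}$. Put $W,S$ first in either order, then the inner nodes in topological order, and then $E,N$ in either order. Only $EW$ and $NS$ are backward, so these four orders are tight. Hence $z_{WS}=z_{EN}=0$.

We may now regard $z$ as a weighting of the arcs of $D$, for which the total $z$-weight of the backward arcs is the same in all tight orders.

**Step 3: the arcs outside the frame.**

For an inner node $v$, apply Lemma 7 to the closed sets $L(v)$ and $L(v)\setminus\{v\}$. For each such set $L$, the backward $z$-weight is $z_{EW}$ plus the net inflow of $z$ into $L\cup\{W,N\}$ along diagonal and northward arcs. Subtracting shows that this net inflow is zero at $v$. By reflection, the same is true along diagonal and eastward arcs. Write $z_T$ for the value of $z$ on the diagonal arc of $T$. We have shown:

$$\text{on each of the four sides of a tile }T,\text{ the arcs crossing it have total }z\text{-weight }z_T. \tag{4}$$

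We claim that $z_T/s(T)$ takes a single value $\lambda_C$ on the tiles of any cell $C$. This is clear if $C$ is a tile. Suppose it holds for the children of $C$, and let $A,B$ be two children sharing a side of length $s$. By (4), the arcs crossing that side have total $z$-weight $\lambda_As$, and also $\lambda_Bs$. So $\lambda_A=\lambda_B$, and the claim follows because the grid is connected.

Subtract $\lambda_\Omega w$ from $z$. Now $z_T=0$ for every tile, and it remains to prove that $z=0$.

Suppose some eastward arc has nonzero $z$-weight. Choose one whose contact segment has the lowest upper endpoint. This endpoint is an upper corner of one of the tiles incident with the arc. All other arcs crossing the same side of that tile have lower upper endpoints, and hence zero $z$-weight. This contradicts (4). By reflection, $z$ vanishes on the northward arcs too.

**Step 4: the frame.**

Consider the order
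$$\Omega^+,\ E,\ W,\ N,\ S,\ \Omega^-,$$
with both halves of $\Omega$ sorted topologically. Its backward arcs are $SE$ and the diagonal arcs along the antidiagonal of $\Omega$. The latter have total weight $\Delta$, so the order is tight.

Together with Lemma 7, Step 2 and reflection, this gives tight orders whose sets of backward frame arcs are
$$\{SE\},\quad\{WN\},\quad\{EW\},\quad\{NS\},\quad\{EW,NS\}.$$
Thus $z_{SE}=z_{WN}=z_{EW}=z_{NS}=z_{EW}+z_{NS}$, and all four values are zero. □

## 4. Limits of recycling

*Proof of Theorem 2.* Let $cx\ge\tau$ be an inequality as in the statement, and let $G$ be its support, with $n$ nodes and $m$ arcs. By Proposition 3 we may treat it as a facet of a dicycle covering polytope. Projecting that polytope onto the coordinates of $G$ gives $P_{\mathrm{DC}}(G)$, so the inequality defines a facet of $P_{\mathrm{DC}}(G)$ as well.

(i) If $G$ has no $K_{3,3}$ minor, then $P_{\mathrm{DC}}(G)$ is described by $0\le x\le\mathbf 1$ and the inequalities $x(C)\ge1$ for the dicycles $C$ of $G$ [3].

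(iii) A digraph drawn with one crossing has $m\le6n$. A facet of a full-dimensional 0/1-polytope in $\mathbb R^m$ has a normal vector whose entries are minors of order $m-1$ of a $\{0,\pm1\}$-matrix. By Hadamard's inequality, the coefficients are at most $m^{m/2}\le(6n)^{3n}$.

(ii) We express the usual dynamic program as a sparse linear system, in the spirit of Martin, Rardin and Campbell [14]. Take a rooted tree decomposition of $G$ with at most $n$ bags, each of size at most $t+1$, and assign every arc to one bag containing its ends. For a linear order $\pi$ of a bag $B$, let $c_B(\pi)$ be the total $c$-weight of the backward arcs assigned to $B$.

For each non-root bag $B$ and each linear order $\sigma$ of its intersection with its parent, introduce a variable $y_{B,\sigma}$. Write $y_B(\pi)$ for the variable indexed by the restriction of $\pi$ to this intersection. For the root, let $y_B(\pi)$ mean $\tau$. Consider the pointed cone in the variables $(c,\tau,y)\ge0$ defined by
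$$y_B(\pi)\ \le\ c_B(\pi)+\sum_{B'\text{ child of }B}y_{B'}(\pi)\qquad\text{for all bags }B\text{ and orders }\pi\text{ of }B. \tag{5}$$

Its projection onto $(c,\tau)$ consists exactly of the nonnegative valid inequalities for $P_{\mathrm{DC}}(G)$. In one direction, summing (5) over the restrictions of a linear order of $G$ shows that its backward arcs have weight at least $\tau$, and every dicycle cover contains the backward arcs of some order. In the other direction, let $y_{B,\sigma}$ be the minimum backward weight of the arcs assigned to the subtree at $B$, over all orders of its nodes extending $\sigma$. Then (5) holds, because two linear orders that agree on their common elements have a common extension.

Since $m\le2tn$, the system, including nonnegativity, has $M=O_t(n)$ nonzero entries, all equal to $\pm1$. A determinant is at most the product of the $\ell_1$-norms of its rows, so every minor has absolute value at most $2^M$. Hence each extreme ray of the cone is spanned by an integer vector with entries at most $2^M$. Each extreme ray is determined by its tight constraints, so there are at most $2^M$ of them.

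If a facet-defining inequality of a full-dimensional polytope is a sum of valid inequalities, then each summand is a nonnegative multiple of it. So our pair $(c,\tau)$ is proportional to the projection of an extreme ray. As it is reduced, its entries are at most $2^M$. This proves the first assertion, and it also shows that $G$ supports at most $2^M$ non-trivial facets.

Up to isomorphism, there are $2^{O_t(n)}$ digraphs of treewidth at most $t$ on at most $n$ nodes, since each is specified by a rooted plane tree on at most $n$ vertices and a bounded amount of data per bag. Choosing a digraph, a facet and a set of arcs therefore yields at most $2^{O_t(n)}$ sets of coefficients. On the other hand, the number of $d$-element sets of integers in $[1,2^b]$ is
$$\binom{2^b}{d}\ \ge\ (2^b/d)^d\ \ge\ 2^{db/2}.$$
One of these sets thus requires $n=\Omega_t(db)$. □

A graph drawn with one crossing embeds in the torus and in the projective plane, and hence in every closed surface other than the sphere. Theorems 1 and 2(i) give the following dichotomy.

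**Corollary 11.** *Let $\Sigma$ be a connected closed surface. Consider the reduced inequalities that define non-trivial facets of linear ordering polytopes and whose support embeds in $\Sigma$. If $\Sigma$ is the sphere, all their nonzero coefficients equal 1. Otherwise, every finite list of positive integers occurs among the coefficients of one of them. The same holds for dicycle covering polytopes.* □

Fiorini [9] attaches a surface to the derivation of a $\{0,\frac12\}$-cut, and finds that exactly the nonorientable surfaces give facets in that sense. When the surface is only required to carry the support, orientability plays no role.

## 5. Further remarks

The size and structure of facet coefficients are proposed in [8] as indicators of the difficulty of a 0/1-polytope. Nested grid inequalities show that arbitrary coefficients can come with a very short derivation. Each is a lift-and-project cut [1] for the dicycle relaxation, obtained from the single variable $x_{EW}$:

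- If $x_{EW}=0$, close the paths of the $W$–$E$ flow with the arc $EW$. Their dicycle inequalities, weighted by the flow, contribute $\Delta$ outside the frame, and the frame dicycle contributes another $\Delta$.
- If $x_{EW}=1$, this arc contributes $\Delta$, and the paths of the $S$–$N$ flow, closed with $NS$, contribute another $\Delta$.

Three questions remain. We made no attempt to optimize $\gamma$, and do not know the least degree and treewidth for which Theorem 1 holds. For supports with one crossing and unrestricted treewidth, our bounds on the largest coefficient are $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Finally, the proof of Lemma 4 applies to every dissection of a square into squares, and it would be interesting to know which dissections other than nested grids define facets.

## References

[1] E. Balas, S. Ceria and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.

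[2] E. Balas and M. Fischetti. On the monotonization of polyhedra. *Mathematical Programming*, 78:59–84, 1997.

[3] F. Barahona, J. Fonlupt and A.R. Mahjoub. Compositions of graphs and polyhedra IV: acyclic spanning subgraphs. *SIAM Journal on Discrete Mathematics*, 7:390–402, 1994.

[4] M. Bern, D. Eppstein and J. Gilbert. Provably good mesh generation. *Journal of Computer and System Sciences*, 48:384–409, 1994.

[5] R.L. Brooks, C.A.B. Smith, A.H. Stone and W.T. Tutte. The dissection of rectangles into squares. *Duke Mathematical Journal*, 7:312–340, 1940.

[6] J.-P. Doignon, S. Fiorini and G. Joret. Weighted graphs defining facets: a connection between stable set and linear ordering polytopes. *Discrete Optimization*, 6:1–9, 2009.

[7] S. Felsner. Rectangle and square representations of planar graphs. In J. Pach, editor, *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[8] S. Fiorini. How to recycle your facets. *Discrete Optimization*, 3:136–153, 2006.

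[9] S. Fiorini. $\{0,\frac12\}$-cuts and the linear ordering problem: surfaces that define facets. *SIAM Journal on Discrete Mathematics*, 20:893–912, 2006.

[10] M. Grötschel, M. Jünger and G. Reinelt. Facets of the linear ordering polytope. *Mathematical Programming*, 33:43–60, 1985.

[11] J. Leung and J. Lee. More facets from fences for linear ordering and acyclic subgraph polytopes. *Discrete Applied Mathematics*, 50:185–200, 1994.

[12] C.L. Lucchesi and D.H. Younger. A minimax theorem for directed graphs. *Journal of the London Mathematical Society (2)*, 17:369–374, 1978.

[13] A.N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170, 2017.

[14] R.K. Martin, R.L. Rardin and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[15] R. Suck. Geometric and combinatorial properties of the polytope of binary choice probabilities. *Mathematical Social Sciences*, 23:81–102, 1992.
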